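# Circuit Imbalance and Statistical Robustness in Distributionally Robust Optimization Models with Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributionally robust optimization (DRO) model of Delage and Ye builds its ambiguity set from the sample mean, the sample covariance and two parameters $\gamma_1,\gamma_2$. Under a global Slater condition, Xu and Zhang bound the Kantorovich distance between the laws of its optimal value under clean and contaminated data by a constant times the distance between the data distributions. We determine when such a bound holds and how large the constant must be.

For a compact support in $\mathbb R^k$ and $\gamma_1>0$, $\gamma_2>1$, the bound holds uniformly over 1-Lipschitz costs and sample sizes if and only if the support is finite. No Slater condition is then needed. The best constant for $N$ samples is $\min\{N,\kappa^2\}$, up to factors polynomial in $k$ and in the aspect ratio of the support, where $\kappa$ is the circuit imbalance of the support. On $\{0,1\}^k$ the best constant valid for all $N$ is $k^{k+o(k)}$, even for linear costs. For $\gamma_2=1$ and $k\ge2$, there are finite supports on which no Hölder exponent above $2^{1-k}$ is possible.

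**Keywords.** DRO models, moment conditions, quantitative statistical robustness, circuit imbalance, lower bounds

## 1 Introduction

We study the data-driven problem

$$\text{(DRO-moment)}\qquad \vartheta(P_N):=\min_{x\in X}\ \max_{R\in\mathcal A(P_N)}\mathbb E_R[f(x,\xi)].\tag{1.1}$$

Here $X$ is compact, $f$ is continuous, $\xi$ takes values in a compact set $\Xi\subset\mathbb R^k$, and $P_N$ is the empirical distribution of $N$ independent samples from $P$. For a distribution $P$ with mean $\mu_P$ and covariance $\Sigma_P$, the ambiguity set is

$$\mathcal A(P):=\left\{R\in\mathscr P(\Xi):\ \begin{array}{l}(\mu_R-\mu_P)(\mu_R-\mu_P)^T\preceq\gamma_1\Sigma_P\\ \mathbb E_R[(\xi-\mu_P)(\xi-\mu_P)^T]\preceq\gamma_2\Sigma_P\end{array}\right\},\tag{1.2}$$

with $\gamma_1\ge0$ and $\gamma_2\ge1$. This is the set of Delage and Ye [4]. It is written in a form equivalent to the matrix inequalities in [16, (1.4)], so $\Sigma_P$ may be singular.

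Statistical robustness compares the law of an estimator under clean data with its law under contaminated data. It was studied qualitatively for risk measures in [2, 9] and quantitatively by Guo and Xu [7]. Let $\mathcal L_N(P)$ be the law of $\vartheta(P_N)$ and let $d_K$ be the Kantorovich metric. Xu and Zhang [16, Theorem 3.1] derive the inequality

$$d_K(\mathcal L_N(P),\mathcal L_N(Q))\le\Lambda\, d_K(P,Q)\quad\text{for all }P,Q\text{ and }N\tag{1.3}$$

for Lipschitz costs, with an unspecified constant $\Lambda$.

Their hypothesis is the Slater condition at every parameter in a set that includes the covariance matrices $\xi\xi^T$, $\xi\in\Xi$. Strict feasibility in (1.2) requires a positive definite covariance, so this hypothesis cannot hold when $k\ge2$. Singular sample covariances cannot be excluded either, since they occur whenever the samples lie on a hyperplane. It therefore remains to decide whether (1.3) is ever true, and with which constant. The following example shows the main obstruction.

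**Example 1.1** Let $\Xi=\{(0,0),(1,0),(\frac12,\tau),(0,1)\}$ with $\tau>0$ small, and let $\gamma_1>0$. Suppose that the clean samples lie at the first two points, mostly at the first. Then every distribution in the ambiguity set is carried by these two points. One contaminated sample at $(0,1)$ creates a vertical variance of order $1/N$. This admits a mass of order $\min\{1,1/(N\tau^2)\}$ at the third point, which has never been observed. A contamination of size $1/N$ is thus amplified by a factor of order $\min\{N,\tau^{-2}\}$.

We show that such near-dependencies account for the constant in (1.3), up to polynomial factors. They are measured by the *circuit imbalance* $\kappa$, a condition number from linear programming [6].

The closest stability results for moment ambiguity sets are those of Sun and Xu [14], Zhang et al. [17] and Liu et al. [10]. They rely on Slater-type conditions, and their constants deteriorate as strict feasibility is lost. General error bounds for matrix inequalities without strict feasibility are only of Hölder type, see Sturm [13] and, for recent work, [11]. Hoffman's bound [8] needs no Slater condition and can be expressed through $\kappa$ [6, Section 6], but it concerns polyhedra. The set (1.2) is in general not polyhedral, even for finite $\Xi$. To our knowledge, neither a global Lipschitz bound for it nor a matching lower bound has been available.

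Our contributions are as follows. The first three assume $\gamma_1>0$ and $\gamma_2>1$.

- On a finite support, $P\mapsto\mathcal A(P)$ is globally Lipschitz continuous in total variation. Its Lipschitz constant lies between $c\kappa^2$ and $Ck^3\kappa^2$. The best constant in (1.3) for a given $N$ is $\min\{N,\kappa^2\}$, up to factors polynomial in $k$ and in the aspect ratio of $\Xi$ (Theorem 3.1).

- The best constant valid for all $N$ is $k^{k+o(k)}$ for $k$ binary variables. It is polynomial in the number of levels for two categorical variables and exponential for three. On a regular grid of fixed dimension $k\ge2$, its order is the square of the number of scenarios (Corollaries 4.1–4.3).

- On every infinite compact support, (1.3) fails for some Lipschitz cost (Theorem 5.1).

- For every $\gamma_1\ge0$, inequality (1.3) holds on all finite supports if and only if $\gamma_2>1$. At $\gamma_2=1$ the Hölder exponent can be exponentially small in $k$ (Theorem 5.2).

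Section 2 defines the constants under study. Section 3 proves the upper and lower bounds, and Section 4 evaluates them on specific supports. Section 5 treats infinite supports and the boundary values of the parameters.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\delta_a$ is the Dirac measure at $a$. We write $P(a)$ for $P(\{a\})$, $d_{TV}(P,Q):=\sup_A|P(A)-Q(A)|$, and $\mathbb H$ for the Hausdorff distance. The letters $c$ and $C$ denote positive constants that depend only on $\gamma_1$ and $\gamma_2$. We assume that $\Xi$ has at least two points and, after passing to its affine hull, that it affinely spans $\mathbb R^k$. Its diameter is $D$. If $\Xi$ is finite, $s$ is the smallest distance between two of its points and $\Delta:=D/s$ is its *aspect ratio*. In that case $s\,d_{TV}\le d_K\le D\,d_{TV}$.

## 2 Quantitative statistical robustness

Let $\Lambda_N(\Xi)$ be the smallest constant for which (1.3) holds at sample size $N$, for all $P,Q$ and all models (1.1) in which every $f(x,\cdot)$ is 1-Lipschitz. Put $\Lambda(\Xi):=\sup_N\Lambda_N(\Xi)$. For finite $\Xi$, let $L(\Xi)$ be the smallest constant such that

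$$\mathbb H(\mathcal A(P),\mathcal A(Q);d_{TV})\le L(\Xi)\,d_{TV}(P,Q)\quad\text{for all }P,Q.$$

For a continuous function $f$ on $\Xi$ we write $v_f(P):=\max_{R\in\mathcal A(P)}\mathbb E_Rf$. All our lower bounds use a single decision, so that $\vartheta=v_f$.

By (1.2), $R\in\mathcal A(P)$ if and only if every affine function $\ell$ with $\mathbb E_P\ell=0$ satisfies

$$(\mathbb E_R\ell)^2\le\gamma_1\mathbb E_P\ell^2,\qquad \mathbb E_R\ell^2\le\gamma_2\mathbb E_P\ell^2.\tag{2.1}$$

In particular, if $P$ is carried by an affine subspace, then so is every $R\in\mathcal A(P)$. The set $\mathcal A(P)$ is convex and contains $P$, and the graph of $\mathcal A$ is weakly closed. Hence $v_f$ and $\vartheta$ are upper semicontinuous, and therefore measurable.

Part (i) of the next lemma is the transfer principle of [7] and [16, Theorem 2.1].

**Lemma 2.1** *(i) If $|v_f(P)-v_f(Q)|\le M\,d_K(P,Q)$ for all $P,Q$ and all 1-Lipschitz $f$, then $\Lambda(\Xi)\le M$.*

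*(ii) For every $N$, $\Lambda_N(\Xi)\ge1$, and a linear cost suffices for this bound. If $\Xi$ is finite, then $\Lambda_N(\Xi)\le\Delta N$.*

**Proof.** Draw $N$ independent pairs $(\xi^i,\tilde\xi^i)$ from an optimal coupling of $P$ and $Q$. Under the assumption of (i),

$$|\vartheta(P_N)-\vartheta(Q_N)|\le M\,d_K(P_N,Q_N)\le\frac MN\sum_i\|\xi^i-\tilde\xi^i\|.$$

Taking expectations proves (i).

For the lower bound in (ii), note that $\mathcal A(\delta_a)=\{\delta_a\}$. Take $P=\delta_a$, $Q=\delta_b$ and a linear 1-Lipschitz $f$ with $f(a)-f(b)=\|a-b\|$. For the upper bound, the coupled samples differ with probability at most $N d_K(P,Q)/s$, and any two values of $\vartheta$ differ by at most $D$. ■

**Definition 2.1** For finite $\Xi$, the *circuit imbalance* $\kappa=\kappa(\Xi)\ge1$ is the largest absolute value of a barycentric coordinate of a point of $\Xi$ with respect to a $k$-dimensional simplex with vertices in $\Xi$.

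By [6, Proposition 3.1], this is the usual circuit imbalance of the matrix with columns $(1,a)$, $a\in\Xi$.

Let $\mathcal V\subset\mathbb R^\Xi$ be the space of affine functions on $\Xi$. A nonzero $\ell\in\mathcal V$ is *elementary* if its support is minimal under inclusion. This holds exactly when its zeros in $\Xi$ span a hyperplane. If $\ell$ is elementary and $\ell(a)\ne0$, then $\ell/\ell(a)$ is a barycentric coordinate for the simplex formed by $a$ and $k$ affinely independent zeros of $\ell$. Therefore

$$|\ell(\xi)|\le\kappa|\ell(a)|\quad\text{for all }\xi\in\Xi.\tag{2.2}$$

We also use the classical *conformal decomposition* [6, Lemma 2.1]. Every $h\in\mathcal V$ is a sum of elementary functions $h_j$ such that $h_j(\xi)h(\xi)>0$ whenever $h_j(\xi)\ne0$.

## 3 Statistical robustness of the DRO models with finite support

In this section $\Xi$ is finite, $\gamma_1>0$ and $\gamma_2>1$.

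### 3.1 Stability of the inner maximization problem

Let $P$ have full support, with mean $\mu$ and covariance $\Sigma\succ0$. Define

$$K(a,b):=1+(a-\mu)^T\Sigma^{-1}(b-\mu).$$

This is the reproducing kernel of $\mathcal V$ in $L^2(P)$, that is, $\mathbb E_P[K(a,\cdot)\ell]=\ell(a)$ for all $\ell\in\mathcal V$.

**Lemma 3.1** *For all $a,b,\xi\in\Xi$,*

$$|K(a,\xi)|\le\kappa K(a,a),\qquad |K(a,b)K(b,\xi)|\le2\kappa K(a,a)K(b,b).\tag{3.1}$$

The first inequality is a form of the Dikin–Stewart–Todd bound on weighted least squares [5, 12, 15]. The second allows two kernels to be composed at the cost of only one factor $\kappa$. This is what makes our upper and lower bounds agree in their dependence on $\kappa$.

**Proof.** Let $\mathcal W$ be either $\mathcal V$ or $\{\ell\in\mathcal V:\ell(b)=0\}$, and let $K_{\mathcal W}$ be its reproducing kernel. Decompose $h:=K_{\mathcal W}(a,\cdot)$ conformally as $\sum_jh_j$. Each $h_j$ vanishes wherever $h$ does, so $h_j\in\mathcal W$. Consequently $h_j(a)=\mathbb E_P[hh_j]>0$. By (2.2),

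$$|K_{\mathcal W}(a,\xi)|\le\kappa\sum_jh_j(a)=\kappa K_{\mathcal W}(a,a).$$

The choice $\mathcal W=\mathcal V$ gives the first inequality. For the other choice,

$$K_{\mathcal W}(a,\xi)=K(a,\xi)-\frac{K(a,b)K(b,\xi)}{K(b,b)},\qquad K_{\mathcal W}(a,a)\le K(a,a).$$

The second inequality now follows from the triangle inequality. ■

**Proposition 3.1** *Let the convex hull of $\Xi$ contain a ball of radius $\rho$. For all $f:\Xi\to[0,1]$ and all $P,Q\in\mathscr P(\Xi)$,*

$$|v_f(P)-v_f(Q)|\le Ck^3\kappa^2\min\{d_{TV}(P,Q),\ d_K(P,Q)/\rho\}.\tag{3.2}$$

The usual Slater argument controls the Lagrange multipliers only in $L^2(P)$, which says little at scenarios of small probability. We combine complementary slackness with Lemma 3.1 to obtain a pointwise bound that does not depend on $P$.

**Proof.** It suffices to bound $v_f(Q)-v_f(P)$ from above when $P$ has full support. For general $P$, we then take fully supported $P^n\to P$ and use $\limsup v_f(P^n)\le v_f(P)$. Exchanging $P$ and $Q$ gives (3.2).

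*Step 1: optimality conditions.* Write $m_R:=\mathbb E_R[\xi-\mu]$ and $M_R:=\mathbb E_R[(\xi-\mu)(\xi-\mu)^T]$. Then $v_f(P)$ is the maximum of $\mathbb E_Rf$ over the probability simplex subject to the convex constraints

$$m_R^T\Sigma^{-1}m_R\le\gamma_1,\qquad M_R\preceq\gamma_2\Sigma.$$

The point $R=P$ is strictly feasible. Fix an optimal $R$. There are multipliers $\lambda\ge0$ and $Z\succeq0$ such that $R$ maximizes the Lagrangian over the simplex and

$$\lambda(\gamma_1-m_R^T\Sigma^{-1}m_R)=0,\qquad Z^{1/2}(\gamma_2\Sigma-M_R)=0.\tag{3.3}$$

Put

$$u(\xi):=m_R^T\Sigma^{-1}(\xi-\mu),\qquad B(\xi):=Z^{1/2}(\xi-\mu),\qquad\beta:=\mathbb E_P\|B\|^2.$$

First-order optimality on the simplex gives $t\in\mathbb R$ such that

$$f\le t+2\lambda u+\|B\|^2\ \text{ on }\Xi,\quad\text{with equality on }\operatorname{supp}R.\tag{3.4}$$

By (3.3), $\lambda\mathbb E_Ru=\lambda\mathbb E_Pu^2=\lambda\gamma_1$ and $\mathbb E_R\|B\|^2=\gamma_2\beta$. Integrating (3.4) against $R$ and against $P$ yields

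$$v_f(P)=t+2\lambda\gamma_1+\gamma_2\beta,\qquad 0\le\mathbb E_Pf\le t+\beta.\tag{3.5}$$

Since $v_f(P)\le1$, we obtain $2\lambda\gamma_1+(\gamma_2-1)\beta\le1$. Thus $\lambda$, $\beta$ and $-t$ are at most $C$. The equality in (3.4) now gives

$$\|B(b)\|^2\le C\,(1+|1+u(b)|)\quad\text{for }b\in\operatorname{supp}R.\tag{3.6}$$

*Step 2: pointwise bounds.* The definition of $u$ and the second equation in (3.3) give

$$1+u(\xi)=\sum_aR(a)K(a,\xi),\qquad \gamma_2B(\xi)=\sum_bR(b)\,(K(b,\xi)-1)\,B(b).\tag{3.7}$$

Feasibility of $R$ gives

$$A:=\sum_aR(a)K(a,a)=1+\operatorname{tr}(\Sigma^{-1}M_R)\le1+\gamma_2k.$$

By Lemma 3.1 and (3.7), every $\xi\in\Xi$ satisfies

$$|1+u(\xi)|\le\sum_bR(b)|K(b,\xi)|\le\kappa A$$

and

$$\sum_bR(b)|K(b,\xi)|\,|1+u(b)|\le\sum_{a,b}R(a)R(b)|K(a,b)K(b,\xi)|\le2\kappa A^2.$$

The Cauchy–Schwarz inequality and (3.6) therefore imply

$$\Big\|\sum_bR(b)K(b,\xi)B(b)\Big\|^2\le\kappa A\sum_bR(b)|K(b,\xi)|\,\|B(b)\|^2\le C\kappa^2A^3.$$

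Also $\|\mathbb E_RB\|^2\le\gamma_2\beta\le C$. So (3.7) shows that $\|B(\xi)\|^2\le Ck^3\kappa^2$ on $\Xi$. Hence the affine map $F:=(\sqrt\lambda\,(1+u),\sqrt{\gamma_2}\,B)$ satisfies

$$W^2:=\max_\Xi\|F\|^2\le Ck^3\kappa^2.$$

*Step 3: perturbation.* Let $R'\in\mathcal A(Q)$ and $e:=\mathbb E_QB=\mathbb E_QB-\mathbb E_PB$. Applying (2.1) to $u-\mathbb E_Qu$ gives

$$2\mathbb E_{R'}u\le2\mathbb E_Qu+2\sqrt{\gamma_1\mathbb E_Qu^2}\le\gamma_1-1+\mathbb E_Q(1+u)^2.$$

Applying (2.1) to the components of $B-e$, and using $\gamma_2\ge1$, gives

$$\mathbb E_{R'}\|B\|^2=\mathbb E_{R'}\|B-e\|^2+2e^T\mathbb E_{R'}[B-e]+\|e\|^2\le\gamma_2\mathbb E_Q\|B\|^2+4W\|e\|.$$

Insert both estimates in (3.4). By (3.5), $v_f(P)=t+\lambda(\gamma_1-1)+\mathbb E_P\|F\|^2$. We conclude that

$$v_f(Q)-v_f(P)\le\mathbb E_Q\|F\|^2-\mathbb E_P\|F\|^2+4W\|\mathbb E_QB-\mathbb E_PB\|.$$

The right-hand side is at most $9W^2d_{TV}(P,Q)$. Moreover, $\|F\|\le W$ on a ball of radius $\rho$, so $F$ and $B$ are $(W/\rho)$-Lipschitz. The right-hand side is therefore also at most $6W^2d_K(P,Q)/\rho$. ■

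### 3.2 Lower bounds

Put $\gamma:=\min\{\gamma_1,1\}$. The next lemma does not use the finiteness of $\Xi$.

**Lemma 3.2** *Let $P'\in\mathscr P(\Xi)$ satisfy $P'(z_0)\ge1-\gamma/3$. Suppose that $a\in\Xi$ can be written as $a=\sum_ic_iy_i$, where $\sum_ic_i=1$ and the $y_i$ are distinct atoms of $P'$. Put*

$$\Gamma:=\sum_i\frac{c_i^2}{P'(y_i)},\qquad\theta:=\frac{\gamma}{4\Gamma}.$$

*Then $(1-\theta)\delta_{z_0}+\theta\delta_a\in\mathcal A(P')$.*

**Proof.** By Cauchy–Schwarz, $\ell(a)^2\le\Gamma\,\mathbb E_{P'}\ell^2$ for every affine $\ell$. The case $\ell=1$ gives $\Gamma\ge1$, so $\theta<1$.

Now let $\mathbb E_{P'}\ell=0$ and $\eta:=1-P'(z_0)$. Then $(1-\eta)\ell(z_0)=-\mathbb E_{P'}[\ell\,1_{\xi\ne z_0}]$. Hence

$$\ell(z_0)^2\le\frac{\eta}{(1-\eta)^2}\,\mathbb E_{P'}\ell^2\le\frac{3\gamma}4\,\mathbb E_{P'}\ell^2.$$

The mixture $R$ in the statement thus satisfies $(\mathbb E_R\ell)^2\le\mathbb E_R\ell^2\le\gamma\,\mathbb E_{P'}\ell^2$. This implies (2.1). ■

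**Proposition 3.2** *Let $z_1,\dots,z_k\in\Xi$ span a hyperplane $H$. Let $a,b\in\Xi\setminus H$ satisfy*

$$a=\tau b+\sum_{i=1}^kc_iz_i,\qquad \tau+\sum_ic_i=1,\qquad |c_i|\le M,$$

*where $M\ge1$. Let $f$ be 1-Lipschitz with $g:=f(a)-\max_{\Xi\cap H}f>0$. Then $L(\Xi)\ge\gamma/(4\tau^2)$. Moreover, for every $N\ge1536k^2/\gamma$ there are $P\ne Q$ such that, for the cost $f$,*

$$d_K(\mathcal L_N(P),\mathcal L_N(Q))\ge c\,\frac gD\,\min\Big\{\frac1{\tau^2},\frac N{M^2k^2}\Big\}\,d_K(P,Q).\tag{3.8}$$

**Proof.** Let $z_0$ maximize $f$ over $\Xi\cap H$. With $p:=\gamma/(48k)$, define

$$P:=(1-kp)\delta_{z_0}+p\sum_{i=1}^k\delta_{z_i},\qquad Q^\varepsilon:=P+\varepsilon(\delta_b-\delta_{z_0}).$$

Every member of $\mathcal A(P)$ is carried by $H$. For small $\varepsilon$, Lemma 3.2 gives a member of $\mathcal A(Q^\varepsilon)$ whose mass at $a\notin H$ is at least

$$\frac{\gamma}{4(\tau^2/\varepsilon+kM^2/p)}.$$

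Since $d_{TV}(P,Q^\varepsilon)=\varepsilon$, letting $\varepsilon\to0$ proves the bound on $L(\Xi)$.

Next take $Q:=Q^{1/N}$, so that $d_K(P,Q)\le D/N$. We have $Q(\Xi\setminus\{z_0\})\le\gamma/24$ and $Q(z_i)\ge p$ for all $i$. Consider three events.

- The event $Q_N(z_0)\ge1-\gamma/3$ fails with probability at most $1/8$, by Markov's inequality.
- The event that $Q_N(z_i)\ge p/2$ for all $i$ fails with probability at most $4k/(Np)\le1/8$, by Chebyshev's inequality.
- The event $Q_N(b)\ge1/N$ fails with probability $(1-1/N)^N\le1/e$.

All three hold with probability at least $1/3$. In that case Lemma 3.2 gives

$$v_f(Q_N)\ge f(z_0)+\frac{\gamma g}{4(N\tau^2+96M^2k^2/\gamma)}.$$

On the other hand, $P_N$ is almost surely carried by $H$, so $v_f(P_N)\le f(z_0)$. Testing the two laws against the 1-Lipschitz function $r\mapsto\max\{r-f(z_0),0\}$ proves (3.8). ■

### 3.3 Statistical robustness of problem (1.1)

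**Theorem 3.1 (Best robustness constants on a finite support)** *Let $\Xi$ be finite, $\gamma_1>0$ and $\gamma_2>1$. Then*

$$c\,\kappa^2\le L(\Xi)\le C\,k^3\kappa^2,\tag{3.9}$$

*and for every $N$,*

$$\frac c\Delta\min\Big\{\frac N{k^2},\kappa^2\Big\}\le\Lambda_N(\Xi)\le C\Delta\min\{N,k^3\kappa^2\}.\tag{3.10}$$

*If $\Xi$ lies on a sphere of radius $r$, the lower bound holds for a linear cost, with $c/\Delta$ replaced by $c\,s^2/(rD)$.*

The bound $\Delta N$ in Lemma 2.1 uses only that the estimator has range at most $D$. So, up to polynomial factors, the DRO value has the worst sensitivity that a bounded estimator can have until $N$ reaches $\kappa^2$. For fixed $N$, the law $\mathcal L_N(P)$ depends continuously on $P$. The lower bounds therefore persist when $P$ and $Q$ are required to have full support, in which case the Slater condition holds at their true moments.

**Proof.** For $R'\in\mathcal A(Q)$, the minimax theorem gives

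$$\min_{R\in\mathcal A(P)}d_{TV}(R',R)=\max_{0\le f\le1}\big(\mathbb E_{R'}f-v_f(P)\big)\le\sup_{0\le f\le1}\big(v_f(Q)-v_f(P)\big).$$

Proposition 3.1 thus gives the upper bound in (3.9). A 1-Lipschitz cost has range at most $D$, and $d_{TV}\le d_K/s$. Hence Proposition 3.1 and Lemma 2.1 give the upper bound in (3.10).

For the lower bounds, choose a simplex with vertices $a,z_1,\dots,z_k$ and a point $b$ that attain $\kappa$. This means that

$$b=\alpha a+\sum_i\alpha_iz_i,\qquad \alpha+\sum_i\alpha_i=1,\qquad|\alpha|=\kappa,\qquad|\alpha_i|\le\kappa.$$

Solving for $a$ puts us in the setting of Proposition 3.2 with $|\tau|=1/\kappa$ and $M=1$.

The cost $f(\xi)=-\|\xi-a\|$ has $g\ge s$. If $\Xi$ lies on the sphere with center $o$ and radius $r$, the linear cost $f(\xi)=(a-o)^T\xi/r$ satisfies $f(a)-f(z)=\|a-z\|^2/(2r)$ on $\Xi$. It therefore has $g\ge s^2/(2r)$. This proves the lower bounds for $N\ge1536k^2/\gamma$. For smaller $N$ they follow from Lemma 2.1(ii), after decreasing $c$. ■

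## 4 Statistical robustness with binary, categorical and discretized data

We continue to assume $\gamma_1>0$ and $\gamma_2>1$. A barycentric coordinate is a ratio of two determinants of edge vectors, so Hadamard's inequality gives

$$\kappa(\{0,1,\dots,n\}^k)\le k^{k/2}n^k.\tag{4.1}$$

**Corollary 4.1 (Binary data)** *For $\Xi=\{0,1\}^k$ we have $\kappa^2=k^{k+o(k)}$ and*

$$ck^{-3}\min\{N,\kappa^2\}\le\Lambda_N(\Xi)\le Ck^{7/2}\min\{N,\kappa^2\}.$$

*In particular $\Lambda(\Xi)=k^{k+o(k)}$. The lower bounds hold for linear costs.*

**Proof.** Alon and Vũ [1] prove that the largest absolute value of an entry of $A^{-1}$, over all invertible $k\times k$ zero-one matrices $A$, is $k^{(1/2+o(1))k}$. The origin and the columns of $A$ form a simplex in $\Xi$. The entries of $A^{-1}$ are barycentric coordinates of the unit vectors with respect to this simplex. Together with (4.1), this gives $\kappa=k^{k/2+o(k)}$. Apply Theorem 3.1 with $s=1$, $D=\sqrt k$ and $r=\sqrt k/2$. ■

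Next let $\Xi_{d,m}:=\{e_0,\dots,e_{m-1}\}^d\subset\mathbb R^{dm}$, where the $e_i$ are the unit vectors of $\mathbb R^m$. This is the one-hot encoding of $d$ categorical variables with $m\ge2$ levels each. Its affine dimension is $d(m-1)$ and its aspect ratio is $\sqrt d$.

**Corollary 4.2 (Categorical data)** *We have*

$$\Lambda(\Xi_{2,m})\le Cm^3,\qquad c\,4^m\le\Lambda(\Xi_{3,m})\le Cm^3\,27^m.$$

*The lower bound holds for a linear cost.*

**Proof.** The points lie on a hyperplane that misses the origin, so barycentric coordinates are coordinates in a linear basis of points. For $d=2$ the points are the columns of the incidence matrix of a bipartite graph. This matrix is totally unimodular, so $\kappa=1$. For $d=3$, Cramer's rule and Hadamard's inequality give $\kappa\le3^{3m/2}$.

For the lower bound, identify the points of $\Xi_{3,m}$ with triples of indices. An affine function that vanishes at $(0,0,0)$ has the form $\ell(i,j,l)=\alpha_i+\alpha'_j+\alpha''_l$ with $\alpha_0=\alpha'_0=\alpha''_0=0$. Require it to vanish also at $(i,i,0)$ and $(i,0,i)$ for $1\le i\le m-1$, and at $(i+1,i,i)$ for $1\le i\le m-2$. These conditions say that

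$$\alpha'_i=\alpha''_i=-\alpha_i,\qquad\alpha_{i+1}=2\alpha_i.$$

They determine $\ell$ up to a scalar, so a nonzero solution is elementary. Since $\ell(m-1,0,0)=2^{m-2}\ell(1,0,0)$, (2.2) gives $\kappa\ge2^{m-2}$. The points lie on a sphere of radius $\sqrt3$, and Theorem 3.1 applies. ■

For a grid we can remove the aspect ratio and obtain the exact order.

**Corollary 4.3 (Discretized data)** *Let $k\ge2$ and $\Xi_n:=\{0,\frac1n,\dots,1\}^k$. There are positive constants $c_k,C_k$, depending only on $k,\gamma_1,\gamma_2$, such that*

$$c_kn^{2k}\le\Lambda(\Xi_n)\le C_kn^{2k}.$$

**Proof.** The constant $\Lambda$ is invariant under scaling, so we work with $\{0,\dots,n\}^k$. The upper bound follows from (4.1), Lemma 2.1 and Proposition 3.1 with $\rho=n/2$ and $D=n\sqrt k$.

For the lower bound we may assume $n\ge10$, since $\Lambda\ge1$. Let $p$ be the largest odd integer with $q:=p+2\le\lfloor n/2\rfloor$. Define $w\in\mathbb Z^k$ by $w_i:=q^{k-i}p^{i-1}$. With $e_1,\dots,e_k$ the unit vectors of $\mathbb R^k$, the vectors $h_i:=pe_i-qe_{i+1}$, $1\le i<k$, form a basis of $w^\perp$.

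Since $p$ and $q$ are coprime, some $y\in\mathbb Z^k$ satisfies $w^Ty=1$. Write

$$y=\tau\,pe_1+\sum_{i<k}t_ih_i,\qquad\tau=\frac1{pq^{k-1}}.$$

After subtracting integer multiples of the $h_i$ from $y$, we may assume $|t_i|\le1/2$. Then $\|y\|_\infty\le q$.

Let $o:=\lfloor n/2\rfloor(1,\dots,1)$. The points

$$z_1:=o,\qquad z_{i+1}:=o+h_i,\qquad a:=o+y,\qquad b:=o+pe_1$$

lie in the grid. They satisfy the geometric assumptions of Proposition 3.2 with $H=o+w^\perp$, $M=k$ and $\tau\le p^{-k}$.

If $z\in H$ is a grid point, then $w^T(a-z)=1$. Reducing modulo $p$ gives $2^{k-1}(a-z)_1\equiv1$. The integer $2^{k-1}(a-z)_1-1$ is odd, so it is a nonzero multiple of $p$. Hence $\|a-z\|\ge(p-1)2^{1-k}$. For $f(\xi)=-\|\xi-a\|$, the ratio $g/D$ is thus bounded below in terms of $k$ alone. Now use (3.8) with $N$ large. ■

In total variation, no other placement of the scenarios does substantially better than the grid. Dadush et al. [3, Theorem 1.1] prove that a real matrix with $d\ge4$ rows and pairwise non-collinear columns has at most $\pi d^4\kappa$ columns. By (3.9), every finite support of dimension $k\ge3$ therefore satisfies $L(\Xi)\ge c\,|\Xi|^2/k^8$.

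## 5 Infinite supports and boundary values of the parameters

### 5.1 Infinite supports

**Theorem 5.1 (Characterization of the robust supports)** *Let $\Xi$ be compact, $\gamma_1>0$ and $\gamma_2>1$. Then $\Lambda(\Xi)<\infty$ if and only if $\Xi$ is finite. If $\Xi$ is infinite, (1.3) fails for a single 1-Lipschitz cost, whatever the constant.*

**Proof.** The finite case is Theorem 3.1. Otherwise let $z_0$ be an accumulation point of $\Xi$. Complete it to a simplex $z_0,\dots,z_k$ in $\Xi$, and put $f(\xi):=\|\xi-z_0\|$ and $P:=\delta_{z_0}$. Then $v_f(P_N)=0$.

Let $a\in\Xi\setminus\{z_0\}$ tend to $z_0$, and define

$$N:=\lceil\|a-z_0\|^{-2}\rceil,\qquad Q:=\Big(1-\frac kN\Big)\delta_{z_0}+\frac1N\sum_{i=1}^k\delta_{z_i}.$$

The probability that $Q_N=Q$ tends to $e^{-k}$. The barycentric coordinates of $a$ at $z_1,\dots,z_k$ are $O(\|a-z_0\|)$. So the quantity $\Gamma$ of Lemma 3.2, computed for $P'=Q$, stays bounded. It follows that $\mathbb E\,v_f(Q_N)\ge c'N^{-1/2}$ for some $c'>0$ independent of $a$. Since $d_K(P,Q)\le kD/N$, no constant works in (1.3). ■

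### 5.2 Boundary values of the parameters

**Theorem 5.2 (The role of $\gamma_2$)** *Let $\gamma_1\ge0$.*

*(i) If $\gamma_2>1$, then $\Lambda(\Xi)<\infty$ for every finite $\Xi$.*

*(ii) If $\gamma_2=1$, then for every $k\ge2$ there are a finite $\Xi\subset\mathbb R^k$, a Lipschitz cost, a constant $c'>0$ and distributions $P,Q^\varepsilon$ with $d_K(P,Q^\varepsilon)\le D\varepsilon$ such that*

$$\liminf_{N\to\infty}d_K(\mathcal L_N(P),\mathcal L_N(Q^\varepsilon))\ge c'\varepsilon^{2^{1-k}}\quad\text{for all small }\varepsilon>0.$$

The chain of square roots in part (ii) is adapted from Sturm's example for linear matrix inequalities [13]. The task here is to realize it by probability measures on a finite set.

**Proof.** Part (i). Only the case $\gamma_1=0$ remains. Let $P$ have full support and let $0\le f\le1$. We repeat Step 1 of Proposition 3.1 with the linear constraint $m_R=0$. Multipliers exist because $P$ has full support, satisfies this constraint, and satisfies the matrix inequality strictly.

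We obtain an optimal $R$, a number $t$, and affine maps $\ell$ and $B$ with mean zero under $P$, such that

$$f\le t+\ell+\|B\|^2\ \text{ on }\Xi,\quad\text{with equality on }\operatorname{supp}R.\tag{5.1}$$

As before, $|t|\le C$ and $v_f(P)=t+\mathbb E_P[\ell+\gamma_2\|B\|^2]$. Complementary slackness and $m_R=0$ give

$$\mathbb E_R[B\varphi]=\gamma_2\mathbb E_P[B\varphi]\quad\text{for every affine }\varphi.\tag{5.2}$$

For every $Q$, (5.1) implies $v_f(Q)\le t+\mathbb E_Q[\ell+\gamma_2\|B\|^2]$. By upper semicontinuity and Lemma 2.1, it therefore suffices to bound $\max_\Xi(|\ell|+\|B\|^2)$ independently of $P$ and $f$.

Suppose that these maxima, denoted by $\omega_n$, tend to infinity along a sequence $(P^n,f_n,R^n,t_n,\ell_n,B_n)$. Pass to a subsequence on which $\operatorname{supp}R^n=S$ is constant and

$$(\ell_n/\omega_n,\ B_n/\sqrt{\omega_n})\to(\bar\ell,\bar B)\ne0.$$

By (5.1), $\bar\ell+\|\bar B\|^2\ge0$ on $\Xi$, with equality on $S$.

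Since $\Xi$ is finite, $B_n^T\bar B/\sqrt{\omega_n}=(1+o(1))\|\bar B\|^2$ uniformly on $\Xi$. Both sides vanish wherever $\bar B=0$. Hence (5.2) gives

$$\mathbb E_{R^n}\|\bar B\|^2=(\gamma_2+o(1))\,\mathbb E_{P^n}\|\bar B\|^2.$$

Also $\mathbb E_{R^n}\bar\ell=\mathbb E_{P^n}\bar\ell$, because the means agree. Consequently

$$0=\mathbb E_{R^n}[\bar\ell+\|\bar B\|^2]=\mathbb E_{P^n}[\bar\ell+\|\bar B\|^2]+(\gamma_2-1+o(1))\,\mathbb E_{P^n}\|\bar B\|^2.$$

For large $n$ both terms on the right are nonnegative, so both vanish. As $P^n$ has full support, $\bar B=0$ and $\bar\ell=0$. This is a contradiction.

Part (ii). Let $T\subset\mathbb R^k$ be the solution set of

$$\xi_k\in\{-1,0,1\},\qquad\xi_1^2=2,\qquad\xi_j^2=2+\xi_{j-1}\xi_k\quad(2\le j\le k-1).$$

By induction, $0<|\xi_j|<2$ for $j<k$, and both signs are available at each step. Put

$$b:=(2,\sqrt2,\dots,\sqrt2,0),\qquad\Xi:=T\cup\{b\},\qquad f(\xi):=-\xi_{k-1}\xi_k.$$

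Let $P$ be uniform on $T$ and let $Q^\varepsilon:=(1-\varepsilon)P+\varepsilon\delta_b$. By symmetry of the signs, $\mu_P=0$ and $\mathbb E_Pf=\mathbb E_{Q^\varepsilon}f=0$.

For $P',R\in\mathscr P(\Xi)$, put $Y:=\mathbb E_{P'}[\xi\xi^T]-\mathbb E_R[\xi\xi^T]$. The point $b$ satisfies all the defining equations except $\xi_1^2=2$. Therefore

$$Y_{11}=2P'(b)-2R(b),\qquad Y_{jj}=Y_{j-1,k}\quad(2\le j\le k-1),\tag{5.3}$$

and $\mathbb E_Rf=\mathbb E_{P'}f+Y_{k-1,k}$.

If $P'=P$ and $R\in\mathcal A(P)$, then $Y\succeq0$ and $Y_{11}\le0$. By (5.3), the first $k-1$ rows of $Y$ vanish one after another. Thus $v_f(P)=0$. Upper semicontinuity gives $\limsup_Nv_f(P_N)\le0$ almost surely.

We next claim that the monomials

$$1,\qquad\xi_i,\qquad\xi_i\xi_j\ \ (i<j),\qquad\xi_k^2\tag{5.4}$$

are linearly independent on $T$. A linear combination of them has degree at most one in each of $\xi_1,\dots,\xi_{k-1}$. Suppose that it vanishes on $T$, and write it as $g_0+g_1\xi_{k-1}$, where $g_0,g_1$ do not involve $\xi_{k-1}$. Changing the sign of $\xi_{k-1}$ shows that $g_0$ and $g_1$ both vanish on $T$. Repeat this with $\xi_{k-2},\dots,\xi_1$ on the successive projections of $T$. We are left with polynomials in $\xi_k$ of degree at most two that have three roots. This proves the claim.

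Since $P$ is positive on $T$, there is consequently an $\eta>0$ with the following property. Any values for the nonconstant moments in (5.4) that are each within $2\eta^2$ of those of $P$ are realized by a probability measure on $T$.

Suppose that these moments of $P'$ are within $\eta^2$ of those of $P$, and that $2P'(b)\le\eta^2$. Define $y\in[0,\eta]^k$ by

$$y_k:=\eta,\qquad y_1:=\sqrt{2P'(b)},\qquad y_j:=\sqrt{\eta\,y_{j-1}}\quad(2\le j\le k-1).$$

Choose $R\in\mathscr P(T)$ with $\mu_R=\mu_{P'}$ and with $Y_{ij}=y_iy_j$ for $i<j$ and for $i=j=k$. By (5.3), the remaining diagonal entries also agree with those of $yy^T$. Hence $Y=yy^T\succeq0$ and $R\in\mathcal A(P')$. It follows that

$$v_f(P')\ge\mathbb E_{P'}f+\eta^2\big(2P'(b)/\eta^2\big)^{2^{1-k}}.$$

For small $\varepsilon$, this almost surely applies to $P'=Q^\varepsilon_N$ for all large $N$. Thus $\liminf_Nv_f(Q^\varepsilon_N)\ge c'\varepsilon^{2^{1-k}}$ almost surely. The values are bounded, and $d_K$ dominates the difference of the means, so Fatou's lemma completes the proof. ■

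## 6 Concluding remarks

For $\gamma_1>0$ and $\gamma_2>1$, the robustness inequality of Xu and Zhang for the Delage–Ye model holds exactly on finite supports. Its constant cannot be improved below the square of the circuit imbalance, apart from polynomial factors. This is a worst-case statement over data distributions, and a distribution with a well-conditioned covariance can behave much better locally.

Two quantitative questions remain open. We have not determined the exact powers of $k$ and $\Delta$ in Theorem 3.1. For $\gamma_1=0$ and $\gamma_2>1$, our proof shows that the constant is finite on a finite support but gives no estimate in terms of $\kappa$.
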